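# Merging Tied Best Subgroups Without Prespecifying Them: A Trichotomy for Pointwise Inference in Covariate-adjusted Response-adaptive Randomization Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

When subgroups are finitely many and prespecified, an adaptive trial can merge the tied best ones and estimate their effect as if they had been known. We determine exactly when this remains possible if the best subgroup must be discovered using a countable family $\mathcal C$ of covariate regions. We assume that the treatment effect attains its maximum on a set of positive probability that $\mathcal C$ can approximate. Outcomes have bounded conditional fourth moments and conditional variances bounded away from zero. No smoothness, margin or separation condition is imposed, and the covariate distribution is arbitrary. For guarantees required at each fixed distribution, exactly three cases occur. (i) If $\mathcal C$ has no *ladder*, a simple infinite combinatorial pattern, a two-stage covariate-adjusted response-adaptive randomization (CARA) design recovers the best set with probability tending to one and attains the oracle variance. (ii) If $\mathcal C$ has a ladder but is universally Glivenko–Cantelli, no design achieves either goal at every distribution. However, for every $\varepsilon>0$, a two-stage design gives asymptotically normal inference with at most $1+\varepsilon$ times the oracle variance. (iii) Otherwise, every design converges arbitrarily slowly at some distribution. In particular, a family that permits any rate of convergence permits the parametric rate, with a constant arbitrarily close to the oracle's.

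## 1 Introduction

A trial aimed at personalized treatment should say which patients benefit most and how large their benefit is. Li, Wang and Wei [1] address both questions for a fixed, finite list of subgroups. Their CARA design detects the subgroups tied for the largest effect, merges them, and estimates the merged effect as accurately as if the tie set had been given. The problem that motivates their work is broader, because the relevant subgroups are often missing from any list drawn up in advance. A protocol may only be able to say that the best subgroup is a biomarker range or a half-space.

The finite argument does not extend to such families. With finitely many subgroups, a fixed distribution leaves a positive gap below the best effect. With general covariates, effects can approach the maximum arbitrarily closely. Even a vanishing fraction of almost-tied patients can then bias the merged estimate by much more than $N^{-1/2}$.

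We resolve this problem for every countable family of candidate regions. We assume moment bounds and a best set that has positive probability and can be approximated by the family (Assumptions 1 and 2). Limits are taken at each fixed distribution. The contributions are as follows.

1. **Design.** We construct a two-stage design that builds its own subgroups from shattering patterns among the first patients and then merges ties (Section 4). If the family obeys a uniform law of large numbers, however slowly, the reported subgroup lies entirely inside the best set with probability tending to one. Inference is then within any prescribed factor $1+\varepsilon$ of the oracle variance (Theorem 2).
2. **Theory.** We give necessary and sufficient conditions over all CARA designs (Theorem 1). A rate of convergence exists exactly for universally Glivenko–Cantelli families. Exact recovery and the exact oracle variance are each possible exactly for families without a ladder.

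Our work is closest to the literature on best subgroups in adaptive experiments [1, 2] and on inference after selection [3, 4], where the candidates form a fixed finite list. For general covariates, [5, 6] estimate level sets of the effect under smoothness conditions. Luedtke and van der Laan [7] allow non-unique optimal treatment rules, under rate conditions on the estimated rule. Regular estimation is impossible at ties [8], and oracle properties are not uniform [9]. This is why we study pointwise limits.

Estimating the height of an unknown flat region also arises in mixture problems. Scott [10] obtains a near-parametric rate when the region contains a member of a given sequence of VC classes. Nguyen and Matias [11] obtain the parametric rate for a density that is flat on an interval, and conjecture that the information bound is unattainable in their model. To our knowledge, no earlier work characterizes the families for which either the rate or the bound can be achieved.

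Our classification also connects with universal learning theory [12, 13], but the dividing lines differ. For example, the finite subsets of $\mathbb N$ require arbitrarily slow rates there and allow the parametric rate here. We borrow four ideas.

- Inferring a label from the loss of shattering is due to Hanneke [14], who used it for active learning of VC classes. We show that it gives exact inner approximations under the Glivenko–Cantelli property alone.
- We use van Handel's characterization of universal Glivenko–Cantelli classes [15]. His bracketing theorem also gives inner approximations, but they depend on the covariate distribution, which is unknown here.
- Ladders are one-sided relatives of the eluder sequences in [16].
- Our lower bounds use Bahadur's argument on superefficiency [17] and the usual scheme for slow-rate examples [18, Chapter 7].

## 2 Formulation of CARA with general covariates

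Patients $i=1,\dots,N$ arrive in sequence, and the triples $(X_i,Y_i(0),Y_i(1))$ are i.i.d. from $P$. The covariate takes values in a standard Borel space $\mathcal X$ and has unknown law $\mu$. After assigning $D_i\in\{0,1\}$, we observe $Y_i=Y_i(D_i)$ without delay. Let $m_d(x)$ and $\sigma_d^2(x)$ be the conditional mean and variance of $Y(d)$. The treatment effect, the best effect and the best set are

$$\tau=m_1-m_0,\qquad \theta=\operatorname{ess\,sup}_\mu\tau,\qquad S=\{x:\tau(x)=\theta\}.$$

Fix $c_2\in(0,1/2)$ and $c_1\in(c_2,1]$. For each $N$, a *procedure* treats patient $i$ with a probability in $[c_2,1-c_2]$. This probability may depend on $X_i$, all earlier data, and independent randomness. The procedure must respect the budget $N^{-1}\sum_iD_i\le c_1+o_p(1)$. It reports a subgroup $\hat S$, an estimate $\hat\theta$ and a variance estimate $\hat{\mathbb V}>0$.

The protocol specifies a nonempty countable family $\mathcal C$ of Borel sets, on which the procedure may depend. Its closure is

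$$\overline{\mathcal C}_\mu=\Big\{R:\inf_{C\in\mathcal C}\mu(C\triangle R)=0\Big\}.$$

For instance, the closure of the closed half-spaces with rational coefficients contains every closed half-space. The setting of [1] with fixed effects corresponds to a finite $\mathcal X$, with $\mathcal C$ consisting of all its subsets.

## 3 Design objective for best subgroup identification

Write $v(x,e)=\sigma_1^2(x)/e+\sigma_0^2(x)/(1-e)$. For a Borel set $A$, define

$$I(A)=\sup\Big\{\int_A\frac{d\mu(x)}{v(x,e(x))}:\ c_2\le e\le1-c_2,\ \int e\,d\mu\le c_1\Big\},\qquad \mathbb V^*=\frac1{I(S)}.\tag{1}$$

For a fixed propensity $e$, the first integral is the semiparametric information for an effect known to be constant on $A$ [19]. Thus $\mathbb V^*$ is the variance of an oracle who knows $S$ and uses the best feasible allocation.

**Definition 1 (Objectives).** At a distribution $P$, a procedure is

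- *exact* if $\mathbb P(\mu(\hat S\triangle S)=0)\to1$;
- *pure* if $\mathbb P(\mu(\hat S\setminus S)=0)\to1$ and $1/\mu(\hat S)=O_p(1)$;
- *$\rho$-efficient* if $(N/\hat{\mathbb V})^{1/2}(\hat\theta-\theta)\Rightarrow\mathcal N(0,1)$ and $\hat{\mathbb V}\le\rho\,\mathbb V^*+o_p(1)$.

Two properties of $\mathcal C$ decide which objectives can be met.

**Definition 2 (Glivenko–Cantelli families).** The family $\mathcal C$ is *$\mu$-Glivenko–Cantelli* if $\sup_{C\in\mathcal C}|\mu_k(C)-\mu(C)|\to0$ almost surely, where $\mu_k$ is the empirical measure of $k$ independent draws from $\mu$. It is *universally Glivenko–Cantelli* if this holds for every $\mu$.

**Definition 3 (Ladder).** A *ladder* consists of points $x_0,x_1,x_2,\dots$ and sets $C_1,C_2,\ldots\in\mathcal C$ such that, for every $k\ge1$,

$$x_0,x_k\in C_k\qquad\text{and}\qquad x_1,\dots,x_{k-1}\notin C_k .$$

In a ladder, $x_0$ is a patient type known to be best. However many of the later types have been ruled out, the next one can still be tied with it.

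## 4 Proposed design: Subgroup discovery and merging with CARA

### 4.1 Proposed design strategy

Stage 1 enrolls three batches of $n=\lfloor\sqrt N\rfloor$ patients and treats each patient with probability $1/2$.

**Building the subgroups.** Let $Z_1,\dots,Z_n$ be the covariates in the first batch. A family *shatters* a tuple of $r$ points if it realizes all $2^r$ membership patterns on them. It shatters the empty tuple exactly when it is nonempty. For disjoint finite index sets $T,F$, labels $y\in\{0,1\}^F$ and $b\in\{0,1\}$, put

$$H_b(T,F,y)=\Big\{x:\ \{C\in\mathcal C:\mathbf 1_C(x)=b,\ \mathbf 1_C(Z_i)=y_i\text{ for }i\in F\}\text{ shatters }(Z_i)_{i\in T}\Big\}.\tag{2}$$

Fix sets $G_1,G_2,\dots$ that generate the Borel $\sigma$-field. Let $\Pi_k$ be the finite partition generated by $G_1,\dots,G_k$ and all sets (2) with $T,F\subseteq\{1,\dots,k\}$. These partitions are nested. Let $K$ be the largest $k$ with $|\Pi_1|+\dots+|\Pi_k|\le\log n$. Since $|\Pi_k|$ is bounded by a function of $k$ alone, $K\to\infty$.

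To see the purpose of (2), suppose that $y$ records true membership in $S$, and that candidates arbitrarily close to $S$ shatter $(Z_i)_{i\in T}$. For almost every $x\notin S$, requiring $x\notin C$ cannot destroy this shattering. Its destruction therefore certifies that $x\in S$. We do not know the right $T$ and $y$, so we include all choices and let the outcomes decide.

**Merging ties.** Let $\hat\mu$ be the empirical covariate law of the second batch. Call a cell $A\in\Pi_1\cup\dots\cup\Pi_K$ *heavy* if each arm has at least $n^{3/4}$ second-batch patients in $A$. For a heavy cell, let $\hat\tau_A$ be the difference of the two arm means. We *retain* a heavy cell $A$ if

$$\hat\tau_A\ge\max_{A'\text{ heavy}}\hat\tau_{A'}-n^{-1/4}.\tag{3}$$

Let $\hat S_k$ be the union of the retained cells in $\Pi_1\cup\dots\cup\Pi_k$.

**Estimating the allocation.** On each heavy cell of $\Pi_K$, let $\hat m_d$ and $\hat\sigma_d^2$ be the second-batch mean and variance in arm $d$. Elsewhere set them to $0$ and $1$. They define an estimate $\hat v$ of $v$. For a union $A$ of cells of $\Pi_K$, define $\hat I(A)$ by (1), using $\hat v$, $\hat\mu$, and propensities that are constant on those cells.

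**Choosing the reported subgroup.** The design has a tolerance $\varepsilon\ge0$. If $\varepsilon>0$, we report $\hat S=\hat S_{\hat k}$, where $\hat k$ is the smallest $k$ with

$$(1+\varepsilon)\hat I(\hat S_k)\ge\hat I(\hat S_K)\qquad\text{and}\qquad(1+\varepsilon)\hat\mu(\hat S_k)\ge\hat\mu(\hat S_K).\tag{4}$$

If $\varepsilon=0$, we set $\hat k=K$ and use the third-batch covariates $W_1,\dots,W_n$. For a point $x$ and a finite set $\Lambda$, let

$$U(x,\Lambda)=\bigcup\{C\in\mathcal C:x\in C,\ C\cap\Lambda=\emptyset\}.\tag{5}$$

We report $\hat S=U(\hat x,\hat\Lambda)$, where $\hat x$ is the first $W_i$ in $\hat S_K$ and $\hat\Lambda=\{W_1,\dots,W_n\}\setminus\hat S_K$.

> **Algorithm 1: Subgroup discovery and merging**
>
> *Stage 1 (Discovery)*
> 1. Build $\Pi_1,\dots,\Pi_K$ from the first batch using (2).
> 2. Compute $\hat S_1,\dots,\hat S_K$ from the second batch using (3).
> 3. Choose $\hat k$ and $\hat S$ using (4) if $\varepsilon>0$, and (5) if $\varepsilon=0$.
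> 4. Let $\hat e$ be a propensity that attains $\hat I(\hat S_{\hat k})$.
>
> *Stage 2 (Confirmation)*
>
> 5. Treat each of the remaining $N-3n$ patients with probability $\hat e(X_i)$.
> 6. Report $\hat S$ and the estimates (6).

If a quantity is undefined, for example because $N$ is too small, a fixed default is used. The default propensity is $c_2$.

### 4.2 Statistical inference

For Stage 2 patients, define the augmented inverse propensity weighted score

$$\Gamma_i=\hat m_1(X_i)-\hat m_0(X_i)+\frac{D_i(Y_i-\hat m_1(X_i))}{\hat e(X_i)}-\frac{(1-D_i)(Y_i-\hat m_0(X_i))}{1-\hat e(X_i)}.$$

Let $w(x)=\mathbf 1_{\hat S}(x)/\hat v(x,\hat e(x))$ and $w_i=w(X_i)$. With sums over Stage 2, set

$$\hat\theta=\frac{\sum w_i\Gamma_i}{\sum w_i},\qquad \hat{\mathbb V}=\frac{N\sum w_i^2(\Gamma_i-\hat\theta)^2}{(\sum w_i)^2}.\tag{6}$$

The Wald interval is $\hat\theta\pm\Phi^{-1}(1-\alpha/2)(\hat{\mathbb V}/N)^{1/2}$. We write $\theta_w=\int w\tau\,d\mu/\int w\,d\mu$ for the weighted effect in the reported subgroup. It always satisfies $\theta_w\le\theta$.

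## 5 Theoretical investigation

**Assumption 1 (Moments).** For some finite $M$, not necessarily known, $\mathbb E[Y(d)^4\mid X]\le M$ and $\sigma_d^2(X)\ge1/M$ almost surely, for $d=0,1$.

**Assumption 2 (Tied best set).** $\mu(S)>0$ and $S\in\overline{\mathcal C}_\mu$.

Let $\mathcal P(\mathcal C)$ be the set of all distributions that satisfy both assumptions.

**Theorem 1 (Trichotomy).** *Let $\mathcal C$ be a nonempty countable family of Borel subsets of a standard Borel space.*

*(A) The following are equivalent.*

1. *$\mathcal C$ is universally Glivenko–Cantelli.*
2. *For every $\varepsilon>0$, some procedure is $(1+\varepsilon)$-efficient at every $P\in\mathcal P(\mathcal C)$.*
3. *Some procedure is pure at every $P\in\mathcal P(\mathcal C)$.*
4. *For some procedure and some positive sequence $r_N\to0$, we have $\hat\theta-\theta=O_p(r_N)$ at every $P\in\mathcal P(\mathcal C)$.*

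*(B) The following are equivalent, and they imply the conditions in (A).*

1. *$\mathcal C$ has no ladder.*
2. *Some procedure is $1$-efficient at every $P\in\mathcal P(\mathcal C)$.*
3. *Some procedure is exact at every $P\in\mathcal P(\mathcal C)$.*

Theorem 1 sorts all families into an *oracle* regime, a *near-oracle* regime and a *no-rate* regime. No family has an intermediate optimal rate such as $N^{-1/3}$. The theorem follows from the next four results.

**Theorem 2 (Near-oracle inference).** *Run Algorithm 1 with $\varepsilon>0$, and let Assumption 1 hold.*

*(a) Suppose that $\mathcal C$ is $\mu$-Glivenko–Cantelli, $\mu(S)>0$, and $S$ is almost everywhere equal to a countable union of members of $\overline{\mathcal C}_\mu$. Then the procedure is pure and $(1+\varepsilon)$-efficient, and $\mu(\hat S)\ge\mu(S)/(1+\varepsilon)-o_p(1)$.*

*(b) Without the conditions in (a), $(N/\hat{\mathbb V})^{1/2}(\hat\theta-\theta_w)\Rightarrow\mathcal N(0,1)$, uniformly over all distributions that satisfy Assumption 1 with a given $M$.*

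Part (a) needs no Donsker or entropy condition and no rate for the nuisance estimates. Part (b) protects against misspecification. Since $\theta_w\le\theta$, the lower confidence limit is uniformly asymptotically valid for $\theta$, even if there is no tied best set.

**Theorem 3 (Oracle inference).** *If $\mathcal C$ has no ladder, Algorithm 1 with $\varepsilon=0$ is exact and $1$-efficient at every $P\in\mathcal P(\mathcal C)$.*

For the converse, call $P\in\mathcal P(\mathcal C)$ *separated* if, up to null sets, $S\in\mathcal C$ and $\tau$ takes finitely many values.

**Theorem 4 (A ladder prevents oracle inference).** *If $\mathcal C$ has a ladder, there is a covariate law $\mu$ for which the following statements hold, with all distributions restricted to have that covariate law.*

*(a) Suppose that a procedure is $1$-efficient at every separated distribution. Then, for some $P\in\mathcal P(\mathcal C)$ and along a subsequence, $\sqrt N(\hat\theta-\theta)\to-\infty$ in probability and the coverage of its Wald interval tends to zero.*

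*(b) No procedure is exact at every $P\in\mathcal P(\mathcal C)$.*

Thus, in the presence of a ladder, insisting on the oracle variance in all the easy cases forfeits root-$N$ consistency elsewhere.

**Theorem 5 (Arbitrarily slow rates).** *If $\mathcal C$ is not universally Glivenko–Cantelli, there is a covariate law $\mu$ with the following property. For every procedure and every positive sequence $r_N\to0$, some $P\in\mathcal P(\mathcal C)$ with covariate law $\mu$ and $\mu(S)\ge1/2$ satisfies*

$$\limsup_{N\to\infty}\mathbb P(|\hat\theta-\theta|>r_N)=1.$$

Theorems 4 and 5 allow fully sequential designs that know $\mu$. Hence neither additional stages nor knowledge of the covariate distribution changes the classification.

## 6 Examples of subgroup families

Table 1 classifies several common families. Sets in $\mathbb R^d$ have rational parameters.

**Table 1: The three regimes.**

| Family | Regime |
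|---|---|
| Any family on a finite space; boxes in $\mathbb Z^d$; lower sets in $\mathbb N^d$ | Oracle |
| Thresholds, boxes or half-spaces in $\mathbb R^d$; finite subsets of $\mathbb N$ | Near-oracle |
| Finite unions of intervals; convex polygons in $\mathbb R^2$ | No rate |

For the first row, the points of a ladder are distinct, so a finite space has no ladder. Dickson's lemma says that any sequence $x_1,x_2,\dots$ in $\mathbb N^d$ has $x_i\le x_k$ coordinatewise for some $i<k$. This excludes a ladder of lower sets. Applied within an orthant centered at $x_0$, it also excludes a ladder of lattice boxes. Lower sets have infinite VC dimension when $d\ge2$, yet they allow exact oracle inference.

In the second row, the Euclidean families are VC classes, and the points $x_0=0$, $x_k=(1/k,0,\dots,0)$ give a ladder. Every family on $\mathbb N$ is universally Glivenko–Cantelli, and the sets $C_k=\{0,k\}$ give a ladder.

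For the third row, take the uniform law on an interval or on a circle. Every finite sample is covered by a member of arbitrarily small probability, so the Glivenko–Cantelli property fails. Well-behaved best sets remain tractable. Theorem 2 with rational boxes covers every best set of positive probability that is open up to a null set. This includes convex best sets when $X$ has a density.

Finally, the cells must depend on the data, even for thresholds. Given any countable list of subsets of $\mathbb R$, choose $c$ different from all their suprema. Each listed set that contains $c$ also contains a larger point. Give positive mass to $c$ and to one such point per set, put no mass elsewhere, and let $S=(-\infty,c]$. No listed set of positive probability is then contained almost everywhere in $S$.

## 7 Discussion

Under Assumptions 1 and 2, the exact recovery and oracle inference sought in [1] extend precisely to families without a ladder. Accepting an arbitrarily small loss of variance extends root-$N$ inference precisely to the universally Glivenko–Cantelli families.

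The results have three limitations. First, apart from Theorem 2(b), the guarantees are pointwise and require ties of positive probability. Second, Algorithm 1 establishes what is statistically possible. Its partitions may be expensive to compute, and we make no claim about its performance at moderate sample sizes. Third, the classification ranges over all covariate laws. For one prescribed law, Theorem 2 gives a sufficient condition, and we do not determine a necessary one.

# Technical Appendix

## A Notations

We realize the first-batch covariates, for all $N$, as initial segments of one i.i.d. sequence $Z$. We do the same for $W$. This changes no distribution. Because $\mathcal C$ is countable, all sets constructed below are jointly measurable in the data and $x$.

For $\mu(A)>0$, let $\tau_A=\mathbb E[\tau(X)\mid X\in A]$. Then $\tau_A=\theta$ exactly when $\mu(A\setminus S)=0$. Let $S_k$ be the union of the cells $A\in\Pi_1\cup\dots\cup\Pi_k$ with $\mu(A)>0$ and $\tau_A=\theta$. Any union of cells of $\Pi_k$ that is a.e. contained in $S$ is a.e. contained in $S_k$.

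## B Cited results and lemmas

**Fact 1** ([20, Lemmas 2.3.1 and 2.3.6]). For a countable family $\mathcal D$ and independent uniform signs $\xi_i$, put

$$\mathrm{Dev}_k(\mathcal D)=\mathbb E\sup_{A\in\mathcal D}|\mu_k(A)-\mu(A)|,\qquad \mathrm{Rad}_k(\mathcal D)=\frac1k\,\mathbb E\sup_{A\in\mathcal D}\Big|\sum_{i\le k}\xi_i\mathbf 1_A(Z_i)\Big|.$$

Then $\mathrm{Dev}_k\le2\,\mathrm{Rad}_k$ and $\mathrm{Rad}_k\le2\,\mathrm{Dev}_k+k^{-1/2}$.

**Fact 2** ([15, Theorem 1.3]). Suppose that a countable family of Borel subsets of a standard Borel space is not universally Glivenko–Cantelli. Then it contains $C_1,C_2,\dots$ such that $x\mapsto(\mathbf 1_{C_j}(x))_j$ maps onto $\{0,1\}^{\mathbb N}$.

**Fact 3** ([21, 15.2 and 18.1]). Between standard Borel spaces, a Borel injection has a Borel image and a Borel inverse. A Borel surjection has a universally measurable right inverse.

**Lemma 1 (Inner approximation).** *Let $\mathcal C$ be $\mu$-Glivenko–Cantelli and $R\in\overline{\mathcal C}_\mu$. Almost surely, for every $\eta>0$, some set $B=\mathcal X\setminus H_0(T,F,y)$ satisfies $\mu(B\setminus R)=0$ and $\mu(R\setminus B)<\eta$.*

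**Lemma 2 (Finite stabilization).** *Suppose that $\mathcal C$ has no ladder and Assumption 2 holds. Let $W_1,W_2,\dots$ be i.i.d. from $\mu$, let $x_0$ be the first of them in $S$, and let $\Lambda_l=\{W_1,\dots,W_l\}\setminus S$. Almost surely, $U(x_0,\Lambda_l)=S$ a.e. for all large $l$.*

**Lemma 3 (Stage 1 estimates).** *Under Assumption 1, there are events $\mathcal G_N$ with $\mathbb P(\mathcal G_N)\to1$ on which (a) and (b) hold for large $N$. These statements are uniform for a given $M$.*

*(a) Every heavy cell has $\mu(A)\ge n^{-1/4}$ and $|\hat\tau_A-\tau_A|\le2n^{-1/3}$. Every cell with $\mu(A)\ge4n^{-1/4}$ is heavy. Also, $\delta_N:=\sum_{A\in\Pi_K}|\hat\mu(A)-\mu(A)|\le2n^{-1/3}\log n$.*

*(b) The functions $|\hat m_d|$, $\hat\sigma_d^2$ and $\hat\sigma_d^{-2}$ are bounded by a constant depending only on $M$.*

*Moreover, at each fixed $P$, the following holds.*

*(c) In probability, $\hat m_d\to m_d$ and $\hat\sigma_d^2\to\sigma_d^2$ in $L^2(\mu)$, and $\max_A|\hat I(A)-I(A)|\to0$, where $A$ ranges over unions of cells of $\Pi_K$.*

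**Lemma 4 (Merging).** *Suppose that Assumption 1 holds, $\mu(S)>0$, and $\mu(S\setminus S_k)\to0$ almost surely. Then $\mathbb P(\hat S_k=S_k)\to1$ for each fixed $k$, and $\mu(\hat S_K\triangle S)=o_p(1)$.*

**Lemma 5 (Stage 2 estimates).** *Suppose that Assumption 1 holds and $\mathbb P(\mu(\hat S)\ge n^{-1/4})\to1$. Then $(N/\hat{\mathbb V})^{1/2}(\hat\theta-\theta_w)\Rightarrow\mathcal N(0,1)$, uniformly over any set of distributions on which these hypotheses hold uniformly. If Algorithm 1 is also pure at $P$, then $\hat{\mathbb V}=(\int w\,d\mu)^{-1}+o_p(1)$.*

## C Proof of Lemma 1

Let $\mathcal C_r=\{C\in\mathcal C:\mu(C\triangle R)<r\}$. Call a tuple *free* if $\mathcal C_r$ shatters it for every $r>0$. The empty tuple is free because $R\in\overline{\mathcal C}_\mu$. For a free tuple $t$, let $\mathrm{Ext}(t)=\{x:(t,x)\text{ is free}\}$. By Fact 1, $\mathrm{Rad}_k(\mathcal C)\to0$.

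**Step 1: the sample contains a free tuple with few extensions.** Start with $T_0=\emptyset$, and write $t_i=(Z_j)_{j\in T_i}$. Set $T_i=T_{i-1}\cup\{i\}$ if $Z_i\in\mathrm{Ext}(t_{i-1})$, and $T_i=T_{i-1}$ otherwise. Every $t_i$ is free.

Since $\mathcal C$ shatters $t_k$, some $C\in\mathcal C$ contains exactly those $Z_j$, $j\in T_k$, that have $\xi_j=1$. Choose it using only $Z$ and $(\xi_j)_{j\in T_k}$. Given $Z$, the mean of $\sum_{j\le k}\xi_j\mathbf 1_C(Z_j)$ is then $|T_k|/2$. Therefore

$$\sum_{i=0}^{k-1}\mathbb E\,\mu(\mathrm{Ext}(t_i))=\mathbb E|T_k|\le2k\,\mathrm{Rad}_k(\mathcal C)=o(k).$$

It follows that

$$\inf_i\mu(\mathrm{Ext}(t_i))=0\quad\text{almost surely}.\tag{7}$$

**Step 2: consistent candidates approach $R$.** Fix $i$ and condition on $Z_1,\dots,Z_i$. For $l\ge1$, let $F_l=\{i+1,\dots,i+l\}$ and $y^l=(\mathbf 1_R(Z_j))_{j\in F_l}$. Let $\mathcal V_l$ be the family of members of $\mathcal C$ that agree with these labels. Define

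$$B_l=\mathcal X\setminus H_0(T_i,F_l,y^l).$$

The families $\mathcal V_l$ decrease, so the sets $B_l$ increase.

For $C\in\mathcal V_l$, the set $C\triangle R$ contains no $Z_j$ with $j\in F_l$. Also, $\mathbf 1_{C\triangle R}=\mathbf 1_R+(1-2\cdot\mathbf 1_R)\mathbf 1_C$, and the factor $1-2\cdot\mathbf 1_R$ can be absorbed into the random signs. Fact 1 gives

$$\mathbb E\sup_{C\in\mathcal V_l}\mu(C\triangle R)\le2\big(\mathrm{Rad}_l(\mathcal C)+l^{-1/2}\big)\to0.$$

The supremum is nonincreasing in $l$. Hence, almost surely, for every $r>0$ we have $\mathcal V_l\subseteq\mathcal C_r$ for all large $l$.

**Step 3: each $B_l$ lies inside $R$.** For each pattern $u$ on $t_i$ and each $s\ge1$, choose $C_{u,s}\in\mathcal C_{2^{-s}}$ that realizes $u$. By the Borel–Cantelli lemma, there is a set $\mathcal X_0$ of full measure on which $\mathbf 1_{C_{u,s}}\to\mathbf 1_R$ as $s\to\infty$, for every $u$. This set is determined by $Z_1,\dots,Z_i$, so it almost surely contains all later $Z_j$.

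Take $x\in\mathcal X_0\setminus R$ and any $l$. For large $s$, every $C_{u,s}$ belongs to $\mathcal V_l$ and omits $x$. These sets shatter $t_i$, so $x\notin B_l$. Thus $\mu(B_l\setminus R)=0$.

**Step 4: the sets $B_l$ fill most of $R$.** Take $x\in R\cap\mathcal X_0$ that lies in no $B_l$, and fix $r>0$. For large $l$ we have $\mathcal V_l\subseteq\mathcal C_r$. Since $x\notin B_l$, the family $\mathcal C_r$ realizes every pattern $(u,0)$ on $(t_i,x)$. For large $s$, the sets $C_{u,s}$ lie in $\mathcal C_r$ and realize every pattern $(u,1)$. Hence $x\in\mathrm{Ext}(t_i)$, and

$$\lim_{l\to\infty}\mu(R\setminus B_l)\le\mu(\mathrm{Ext}(t_i)).$$

Steps 2–4 hold almost surely for all $i$ at once. Together with (7), they prove the lemma. ∎

## D Proof of Lemma 2

Let $x_0=W_{i_0}$, and write $U_l=U(x_0,\Lambda_l)$ for $l\ge i_0$.

Choose members of $\mathcal C$ whose indicators converge to $\mathbf 1_S$ on a set $\mathcal X_0$ of full measure. Almost surely, all $W_j$ lie in $\mathcal X_0$. For any $x\in S\cap\mathcal X_0$, the chosen members eventually contain $x_0$ and $x$ and avoid the finite set $\Lambda_l$. Hence $U_l\supseteq S$ a.e.

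Suppose that $W_{l+1}\in U_l\setminus S$ at infinitely many times $l_1<l_2<\cdots$. Put $x_k=W_{l_k+1}$. By (5), some $C_k\in\mathcal C$ contains $x_0$ and $x_k$ and avoids $\Lambda_{l_k}$. The latter set contains $x_1,\dots,x_{k-1}$, so we have a ladder. There are therefore only finitely many such times.

At every other time, $U_{l+1}=U_l$. Indeed, either $W_{l+1}\in S$ and no constraint is added, or $W_{l+1}$ belongs to none of the sets forming $U_l$. Consequently, for all large $l$, no $W_j$ with $j>l$ falls in $U_l\setminus S$.

For each fixed $l$, on the event $\{i_0\le l,\ \mu(U_l\setminus S)>0\}$, some later $W_j$ falls in $U_l\setminus S$ almost surely. Thus $\mu(U_l\setminus S)=0$ for all large $l$, almost surely. ∎

## E Proofs of Lemmas 3–5

**Proof of Lemma 3.** Condition on $Z$, so that the at most $\log n$ cells are fixed. Let $\mathcal G_N$ be the event that the following errors are all at most $n^{-1/3}$:

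- for each cell $A$ and each arm, the error of the second-batch relative frequency as an estimate of $\mu(A)/2$;
- for each heavy cell and each arm, the errors of the first two sample moments of the outcome.

Given which patients fall in cell $A$ and arm $d$, their outcomes are i.i.d. with the law of $Y(d)$ given $X\in A$. Chebyshev's inequality and a union bound give $\mathbb P(\mathcal G_N^c\mid Z)=O(Mn^{-1/12}\log n)$. Part (a) follows from the definitions. Part (b) follows because every within-cell variance lies in $[1/M,\sqrt M]$ and every within-cell mean is at most $M^{1/4}$ in absolute value.

The partitions $\Pi_k$ generate the Borel $\sigma$-field. By martingale convergence, the cell averages of $\mathbb E[Y(d)\mid X]$ and $\mathbb E[Y(d)^2\mid X]$ converge to these bounded functions in $L^2(\mu)$. On $\mathcal G_N$, the cells of $\Pi_K$ that are not heavy have total mass at most $4n^{-1/4}\log n$. This proves the two $L^2$ limits in (c).

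It remains to compare $I(A)$ and $\hat I(A)$. We make three changes, each uniformly in $A$.

1. Replacing $v$ by $\hat v$ costs $o_p(1)$, because $\int\sup_e|1/\hat v-1/v|\,d\mu=o_p(1)$.
2. The function $1/\hat v$ is constant in $x$ on each cell and concave in $e$. By Jensen's inequality, restricting $e$ to be constant on cells costs nothing.
3. Replacing $\mu$ by $\hat\mu$ changes the objective by $O(\delta_N)$ and the budget by at most $\delta_N$. In either direction, feasibility is restored by multiplying $e-c_2$ by $(c_1-c_2)/(c_1-c_2+\delta_N)$. This costs $O(\delta_N)$, since $1/\hat v$ is uniformly Lipschitz in $e$. ∎

**Proof of Lemma 4.** Condition on a sequence $Z$ with $\mu(S\setminus S_k)\to0$. Some fixed cell has positive mass and effect $\theta$. On $\mathcal G_N$ and for large $N$, the maximum in (3) is therefore within $2n^{-1/3}$ of $\theta$.

It follows that every heavy cell with $\tau_A=\theta$ is retained, and that every retained cell has $\theta-\tau_A\le2n^{-1/4}$. Only finitely many cells have level at most $k$. Thus $\hat S_k=S_k$ on $\mathcal G_N$ for large $N$.

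Since the partitions are nested, $\hat S_K$ is a disjoint union of retained cells. Hence $\int_{\hat S_K}(\theta-\tau)\,d\mu\le2n^{-1/4}$. For every fixed $a>0$ and $k$, on $\mathcal G_N$ and for large $N$,

$$\mu(\hat S_K\setminus S)\le\mu(0<\theta-\tau<a)+\frac{2n^{-1/4}}a,\qquad \mu(S\setminus\hat S_K)\le\mu(S\setminus S_k).$$

Let $N\to\infty$, then $a\to0$ and $k\to\infty$. Bounded convergence removes the conditioning. ∎

**Proof of Lemma 5.** Put $N'=N-3n$ and $q=\mu(\hat S)$. Condition on Stage 1 and work on $\mathcal G_N\cap\{q\ge n^{-1/4}\}$. All constants below depend only on $M$ and $c_2$. Direct calculation gives $\mathbb E[\Gamma\mid X]=\tau(X)$ and

$$\operatorname{Var}(\Gamma\mid X)=v(X,\hat e)+\hat e(1-\hat e)\Big(\frac{m_1-\hat m_1}{\hat e}+\frac{m_0-\hat m_0}{1-\hat e}\Big)^2.\tag{8}$$

The variables $\psi_i=w_i(\Gamma_i-\theta_w)$ are i.i.d. and centered. The moments $\mathbb E\psi^2$, $\mathbb Ew$ and $\mathbb Ew^2$ are bounded above and below by constant multiples of $q$, and $\mathbb E\psi^4=O(q)$. Since $N'q\to\infty$, Lyapunov's theorem and Chebyshev's inequality give, uniformly,

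$$\frac{\sum\psi_i}{(N'\mathbb E\psi^2)^{1/2}}\Rightarrow\mathcal N(0,1),\qquad\frac{\sum\psi_i^2}{N'\mathbb E\psi^2}\to_p1,\qquad\frac{\sum w_i}{N'\mathbb Ew}\to_p1.$$

Now $\hat\theta-\theta_w=\sum\psi_i/\sum w_i$, so $(\hat\theta-\theta_w)^2\sum w_i^2=O_p(1)$. By the triangle inequality,

$$\sum w_i^2(\Gamma_i-\hat\theta)^2=(1+o_p(1))\,N'\mathbb E\psi^2.$$

This proves the normal limit, and shows that $\hat{\mathbb V}=(1+o_p(1))\,\mathbb E\psi^2/(\mathbb Ew)^2$.

Under purity, with probability tending to one, $\tau=\theta_w=\theta$ a.e. on $\hat S$. Then (8) and Lemma 3(c) give

$$\mathbb E\psi^2=\int w^2\hat v\,d\mu+o_p(1)=\int w\,d\mu+o_p(1).$$

Since $1/\int w\,d\mu=O_p(1)$, the last claim follows. ∎

## F Proofs of Theorems 2 and 3

Algorithm 1 respects the budget, because $3n=o(N)$ and $\int\hat e\,d\mu\le c_1+\delta_N$.

**Proof of Theorem 2.** We begin with (b). On $\mathcal G_N$ and for large $N$, a heavy cell exists, because some cell has mass at least $1/\log n$. The cell that attains the maximum in (3) is retained, so $\hat\mu(\hat S_K)>0$. By (4), $\hat S$ contains a heavy cell, and hence $\mu(\hat S)\ge n^{-1/4}$. Lemma 5 gives (b).

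For (a), write $S=\bigcup_jR_j$ a.e. with $R_j\in\overline{\mathcal C}_\mu$. Applying Lemma 1 to each $R_j$ shows that $\mu(S\setminus S_k)\to0$ almost surely. Because $1/v\le M$,

$$|I(A)-I(A')|\le M\mu(A\triangle A').\tag{9}$$

Since $I(S)>0$, there is an almost surely finite $k_0=k_0(Z)$ with

$$(1+\varepsilon)I(S_{k_0})>I(S)\qquad\text{and}\qquad(1+\varepsilon)\mu(S_{k_0})>\mu(S).$$

By Lemmas 3 and 4 and (9), with probability tending to one, $\hat S_k=S_k$ for all $k\le k_0$ and (4) holds at $k_0$. On this event $\hat k\le k_0$, so $\hat S=S_{\hat k}\subseteq S$ a.e.

The same results and (4) give

$$\mu(\hat S)\ge\frac{\mu(S)}{1+\varepsilon}-o_p(1),\qquad\int w\,d\mu=\hat I(\hat S)+o_p(1)\ge\frac{I(S)}{1+\varepsilon}-o_p(1).$$

Thus the procedure is pure, and $\theta_w=\theta$ with probability tending to one. Lemma 5 gives $(1+\varepsilon)$-efficiency. ∎

**Proof of Theorem 3.** Apply Lemma 2 to the sequence $Z$. The set $U(x_0,\Lambda_l)$ has the form $H_1(\emptyset,F,y)$. Hence, almost surely, $S_k=S$ a.e. for some finite $k$. By Lemma 4,

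$$\mathbb P(\mu(S\setminus\hat S_K)=0)\to1,\qquad\mu(\hat S_K\setminus S)=o_p(1).$$

Now define $x_0$ and $\Lambda_l$ from the independent sequence $W$, and fix $l$. With probability tending to one, none of $W_1,\dots,W_n$ lies in $S\setminus\hat S_K$, and none of $W_1,\dots,W_l$ lies in $\hat S_K\setminus S$. If also one of $W_1,\dots,W_l$ lies in $S$, then $\hat x=x_0$ and $\Lambda_l\subseteq\hat\Lambda\subseteq\Lambda_n$. Consequently,

$$U(x_0,\Lambda_n)\subseteq\hat S\subseteq U(x_0,\Lambda_l).$$

Let $N\to\infty$ and then $l\to\infty$. Lemma 2 shows that the procedure is exact.

In particular, $\mu(\hat S\triangle\hat S_K)=o_p(1)$. Therefore $\int w\,d\mu=\hat I(\hat S_K)+o_p(1)=I(S)+o_p(1)$, and Lemma 5 gives $1$-efficiency. ∎

## G Proof of Theorem 4

### G.1 A model in which the design is irrelevant

Fix $\mu$. For Borel $\tau:\mathcal X\to[-1,1]$, let $\zeta\in\{-1,1\}$ satisfy $\mathbb E[\zeta\mid X]=\tau(X)/2$. Set $Y(1)=\zeta$ and $Y(0)=-\zeta$. This *sign model* has effect function $\tau$ and satisfies Assumption 1.

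The output of any procedure is a function of the i.i.d. pairs $(X_i,\zeta_i)_{i\le N}$ and independent randomness. Write $\mathbb P_\tau$ for their joint law. For every event $E$, and effect functions with values in $[-1,1]$,

$$|\mathbb P_\tau(E)-\mathbb P_{\tau'}(E)|\le N\|\tau-\tau'\|_{L^1(\mu)},\qquad \mathbb P_{\tau+h/\sqrt N}(E)\le e^{\|h\|_\infty^2/6}\,\mathbb P_\tau(E)^{1/2}.\tag{10}$$

The first bound follows by coupling. The second is the Cauchy–Schwarz inequality, since the $\chi^2$ divergence per patient is at most $\|h\|_\infty^2/(3N)$.

If $\mu(S)\le2(c_1-c_2)$, the propensity equal to $1/2$ on $S$ and $c_2$ elsewhere is feasible and optimal. In that case

$$\mathbb V^*=(4-\theta^2)/\mu(S).\tag{11}$$

### G.2 One perturbation

**Lemma 6.** *Let $\tau$ take finitely many values in $(-1,1)$, with $\mu(S)\le2(c_1-c_2)$. Let $x_0\in S$ have mass $p$, where $0<p<\mu(S)$. Suppose that a procedure is $1$-efficient at $\tau_u=\tau+u\mathbf 1_S$ for all small $u>0$. Then, for every $j\ge1$ and $\eta>0$, there are an $N\ge1/\eta$ and a function $\tau'$, with finitely many values in $(-1,1)$, such that:*

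1. *$\|\tau'-\tau\|_\infty\le\eta$, and the best set of $\tau'$ is $\{x_0\}$ a.e.;*
2. *$\tau'(x_0)\ge\tau(x_0)$, and $\tau'(x_0)-\tau'(x)\ge\tau(x_0)-\tau(x)$ for all $x$;*
3. *$\mathbb P_{\tau'}\big(\sqrt N(\hat\theta-\tau'(x_0))\le-j,\ \hat{\mathbb V}\le5/p\big)\ge1-1/j$.*

*Proof.* **Step 1: choice of a base point.** Take a small $u_0<\eta/2$. Let $g_N(u)=|\mathbb P_{\tau_u}(\hat\theta>\theta+u)-1/2|$ on $(0,u_0)$, and let $g_N=0$ elsewhere. By efficiency, $g_N\to0$ pointwise. Hence

$$\int g_N(u+N^{-1/2})\,du=\int g_N(u)\,du\to0.$$

There are therefore a $u\in(0,u_0)$ and a subsequence along which $g_N(u+N^{-1/2})\to0$. All limits below are along this subsequence.

Put $t=\theta+u$, $\mathbb P=\mathbb P_{\tau_u}$, $\mathbb P'=\mathbb P_{\tau_{u+1/\sqrt N}}$ and $J=\mu(S)/(4-t^2)$. Let $E=\{\hat\theta>t+N^{-1/2}\}$. The choice of $u$, efficiency at $\tau_u$, and (11) give

$$\mathbb P'(E)\to\tfrac12,\qquad\limsup\mathbb P(E)\le\Phi(-\sqrt J).$$

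**Step 2: an efficient estimator must follow the average over all of $S$.** Define

$$s_i=\mathbf 1_S(X_i)\frac{2\zeta_i-t}{4-t^2},\qquad\Delta=\frac1{\sqrt N}\sum_{i\le N}s_i,\qquad L=\frac{d\mathbb P'}{d\mathbb P}=\prod_{i\le N}\Big(1+\frac{s_i}{\sqrt N}\Big).$$

We have $|s_i|\le1$, and $\log L=\Delta-J/2+o_p(1)$ under both laws. Moreover, $\Delta\Rightarrow\mathcal N(0,J)$ under $\mathbb P$ and $\Delta\Rightarrow\mathcal N(J,J)$ under $\mathbb P'$.

Let $\lambda=e^{J/2}$ and $E^*=\{L>\lambda\}$. Then $\mathbb P(E^*)\to\Phi(-\sqrt J)$ and $\mathbb P'(E^*)\to1/2$. The Neyman–Pearson identity gives

$$\mathbb E_{\mathbb P}\big[|L-\lambda|\mathbf 1_{E\triangle E^*}\big]=\mathbb P'(E^*)-\mathbb P'(E)+\lambda\big(\mathbb P(E)-\mathbb P(E^*)\big)\le o(1).$$

Outside an event of vanishing probability, $\Delta\le0$ implies $L\le1<\lambda$. Therefore

$$\mathbb P(E\cap\{\Delta\le0\})\to0.\tag{12}$$

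**Step 3: raising the maximum while lowering the average.** For $b\ge j+1$, let $h$ equal $b$ at $x_0$, equal $-2bp/(\mu(S)-p)$ on $S\setminus\{x_0\}$, and vanish elsewhere. Then $\int h\,d\mu=-bp$. Put $\tau'=\tau_u+h/\sqrt N$. For large $N$, this function has properties 1 and 2.

Under $\mathbb P_{\tau'}$, the statistic $\Delta$ has mean $-bp/(4-t^2)\le-bp/4$ and variance at most one. Thus $\mathbb P_{\tau'}(\Delta>0)\le16/(bp)^2$. Fix $b$ so that this bound is at most $1/(2j)$.

By (10) and (12), $\mathbb P_{\tau'}(E\cap\{\Delta\le0\})\to0$. Since $1/J\le4/p$, efficiency and (10) also give $\mathbb P_{\tau'}(\hat{\mathbb V}>5/p)\to0$. Finally, outside $E$ we have $\sqrt N(\hat\theta-\tau'(x_0))\le1-b\le-j$. Property 3 follows for large $N$ in the subsequence. ∎

### G.3 Iteration along a ladder

The points of a ladder are distinct, since for $1\le i<k$ the set $C_k$ contains $x_0$ and $x_k$ but not $x_i$. Let $\mu$ be supported on these points, give each positive mass, and satisfy $\mu\{x_1\}\ge1-2(c_1-c_2)$. We restrict all sets and functions to these points. Then $\mu(C_k)\le2(c_1-c_2)$ for $k\ge2$, and

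$$\{x_0,x_k\}\subseteq C_k\subseteq\{x_0\}\cup\{x_i:i\ge k\}.\tag{13}$$

**Part (a).** Start from $k_1=2$ and $\tau^{(1)}=\frac12\mathbf 1_{C_2}$. At step $j$, the function $\tau^{(j)}$ takes finitely many values in $(-1,1)$ and has best set $C_{k_j}$. Raising it slightly on that set gives separated distributions, so Lemma 6 applies. We make two changes.

1. Apply Lemma 6 with $j$ and a tolerance $\eta_j\le2^{-j}$. This gives a sample size $N_j$ and a function $\tilde\tau^{(j)}$ with best set $\{x_0\}$.
2. Choose $k_{j+1}>k_j$. Obtain $\tau^{(j+1)}$ by resetting $\tilde\tau^{(j)}$ to the value $\tilde\tau^{(j)}(x_0)$ on $C_{k_{j+1}}$.

By (13), the reset is arbitrarily small in $L^1(\mu)$ when $k_{j+1}$ is large. We can therefore choose the tolerances and indices successively so that $N_j$ increases, and so that all changes after $\tilde\tau^{(j)}$ have total $L^1(\mu)$ size at most $1/(jN_j)$.

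Each point is altered by only finitely many resets, and $\sum\eta_j<\infty$. The functions thus converge pointwise to some $\tau$ with values in $[-1,1]$. For each $i\ge1$, the gap between the values at $x_0$ and $x_i$ is eventually positive and nondecreasing. Hence the best set of $\tau$ is $\{x_0\}$, which lies in $\overline{\mathcal C}_\mu$ by (13). The limit distribution belongs to $\mathcal P(\mathcal C)$.

Its best effect satisfies $\theta\ge\tilde\tau^{(j)}(x_0)$. By Lemma 6 and (10), at sample size $N_j$,

$$\mathbb P_\tau\Big(\sqrt{N_j}(\hat\theta-\theta)\le-j,\ \hat{\mathbb V}\le5/\mu\{x_0\}\Big)\ge1-\frac2j.$$

This proves (a).

**Part (b).** Suppose that an exact procedure exists. Run it on the first $\lfloor\sqrt N\rfloor$ patients, and treat the others with probability $c_2$. Let $\hat\theta$ be the average of $2(2D_i-1)Y_i$ over the remaining patients in $\hat S$. Let $\hat{\mathbb V}$ be $N$ times its usual squared standard error.

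In a sign model, $(2D_i-1)Y_i=\zeta_i$. By the central limit theorem and (11), the new procedure is $1$-efficient at every sign model in $\mathcal P(\mathcal C)$ with covariate law $\mu$ and $\mu(S)\le2(c_1-c_2)$. The proof of (a) assumes efficiency only at such models, and it produces such a model at which efficiency fails. This is a contradiction. ∎

## H Proof of Theorem 5

**Step 1: choice of the covariate law.** Take $C_1,C_2,\dots$ from Fact 2, and let $\pi(x)=(\mathbf 1_{C_j}(x))_j$. Let $O_1,O_2,\dots$ list the finite unions of rational intervals in $[0,1)$. The map $\beta(u)=(\mathbf 1_{O_j}(u))_j$ is a Borel injection.

By Fact 3, there is a law $\mu$ on $\mathcal X$ under which $\pi(X)$ is distributed as the image under $\beta$ of a uniform variable. The map $\phi=\beta^{-1}\circ\pi$ is defined $\mu$-a.e., $\phi(X)$ is uniform, and $C_j=\phi^{-1}(O_j)$ a.e.

Consequently, $\phi^{-1}(A)\in\overline{\mathcal C}_\mu$ for every Borel $A\subseteq[0,1)$. We use the sign model of Section G.1 with effects that depend only on $\phi(X)$, and regard them as functions on $[0,1)$. It suffices to construct a bad effect function whose best set has Lebesgue measure at least $1/2$.

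**Step 2: an undetectable increase of the maximum.** Start with $\tau^{(0)}=0$. Suppose that $\tau^{(j-1)}$ is a step function with rational breakpoints, maximum $\theta_{j-1}$ and best set $S^{(j-1)}$. Put $q=2^{-j-2}$. Given a tolerance $\eta_j\le2^{-j}$, choose $N_j>N_{j-1}$ so large that $r=r_{N_j}$ satisfies $5jr/q\le\eta_j$. In this step the sample size is $N_j$.

The $j$ intervals with centers $\theta_{j-1}+5lr$, $l=1,\dots,j$, and radius $2r$ are disjoint. For some $a\in\{5r,\dots,5jr\}$, the event

$$E_j=\{|\hat\theta-\theta_{j-1}-a|\le2r\}$$

therefore has probability at most $1/j$ under $\tau^{(j-1)}$.

Cut $S^{(j-1)}$ into $\ell$ intervals of equal length, which is possible for arbitrarily large $\ell$. Independently on each interval, add $a$ with probability $1-q$, and subtract $a(1-q)/q$ with probability $q$. These increments have mean zero, and the law of a sign is affine in the effect.

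Unless two patients fall in the same interval, averaging over the increments leaves the conditional law of the signs unchanged. The average probability of $E_j$ is thus at most $1/j+N_j^2/\ell$. As $\ell\to\infty$, the fraction of lowered intervals is at most $2q$ with probability tending to one.

For large $\ell$, some realization $\tau^{(j)}$ therefore lowers at most this fraction and has $\mathbb P_{\tau^{(j)}}(E_j)\le2/j$. It satisfies

$$\theta_j=\theta_{j-1}+a,\quad S^{(j)}\subseteq S^{(j-1)},\quad\mathrm{Leb}(S^{(j-1)}\setminus S^{(j)})\le2^{-j-1},\quad\|\tau^{(j)}-\tau^{(j-1)}\|_\infty\le\eta_j.$$

**Step 3: the limit.** Choose the tolerances successively so that $\sum_{i>j}\eta_i\le\min\{r_{N_j},1/(jN_j)\}$ for every $j$. Then $\tau^{(j)}$ converges uniformly to a function $\tau$ with values in $[-1,1]$. Its maximum is $\theta=\lim\theta_j$, and it attains this maximum on $\bigcap_jS^{(j)}$, which has measure at least $1/2$.

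Since $|\theta-\theta_j|\le r_{N_j}$, the event $\{|\hat\theta-\theta|\le r_{N_j}\}$ is contained in $E_j$. By (10), its probability under $\tau$ at sample size $N_j$ is at most $3/j$. ∎

## I Proof of Theorem 1

**Part (A).** Theorem 2(a) shows that condition 1 implies conditions 2 and 3. Condition 2 implies condition 4 with $r_N=N^{-1/2}$.

Suppose that condition 3 holds. Run the pure procedure on the first half of the patients, and treat the rest with probability $c_2$. Average $D_iY_i/c_2-(1-D_i)Y_i/(1-c_2)$ over the later patients in $\hat S$. When $\hat S\subseteq S$ a.e., these scores have mean $\theta$ and bounded variance. Since $1/\mu(\hat S)=O_p(1)$, the error is $O_p(N^{-1/2})$, which gives condition 4.

Finally, if condition 1 fails, Theorem 5 applied to the sequence $\sqrt{r_N}$ shows that condition 4 fails.

**Part (B).** Theorem 3 shows that condition 1 implies conditions 2 and 3. If $\mathcal C$ has a ladder, Theorem 4 rules out both. A $1$-efficient procedure is $(1+\varepsilon)$-efficient for every $\varepsilon>0$, so these conditions imply those in (A). ∎
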